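# How Fast Can Neighbors Agree on a Wasserstein Barycenter? Bounds That Depend Only on the Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of Wasserstein barycenters over networks of unknown topology, arbitrary size and maximum degree at most $\Delta\ge3$. The agents must output histograms whose average transport cost exceeds the barycenter's by at most $\varepsilon$, and neighboring outputs must be within $\delta\le1/200$ in $\ell_1$. Fix the support size, a regularization parameter $\gamma\le1/10$ and an accuracy $0<\varepsilon\le 1/10$. When messages are unrestricted, agreement in mean square over the edges takes $\Theta(1/\delta)$ rounds, whereas agreement on every edge takes
$$\Theta\!\left(\frac{\log\Delta}{\delta^2\log(\delta^{-1}\log\Delta)}\right)$$
rounds. The lower bounds hold for all algorithms, already on regular graphs and for two support points. An explicit method that sends one histogram per message attains them up to logarithmic factors.

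## I. Introduction

Optimal transport compares two probability distributions by the cost of rearranging one into the other. A Wasserstein barycenter (WB) of a family of distributions minimizes the total transport cost to its members [2]. With entropic regularization, the dual of this problem is smooth and has explicit gradients [3].

Uribe, Dvinskikh, Dvurechensky, Gasnikov and Nedić [1] used these facts to compute a WB over a network of unknown topology. They measure progress by the total cost and by the disagreement between neighbors. Their Theorem 3 asserts a rate $O(1/N^2)$ after $N$ rounds, with an iteration count that involves the graph only through the degree ratio $d_{\max}/d_{\min}$. Later analyses use the spectrum of the Laplacian instead [4], [5], and Section IV shows that the degree-ratio statement is false.

The question raised by that statement is nevertheless meaningful. Neighbors can nearly agree long before information has crossed the network, so rates that depend only on the degrees may exist. Proximity between neighbors has also been studied as a goal in itself [8]. We ask what the best such rates are.

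Known lower bounds do not answer this question. Those for distributed convex optimization [6], [7] concern restricted classes of algorithms and require a globally good solution. The bound of Kuhn, Moscibroda and Wattenhofer [9], [10] applies to all algorithms, but it is constant on graphs of bounded degree. The round lower bounds that we know for approximation problems on such graphs are linear in the inverse accuracy [11]–[13].

We prove a nearly quadratic lower bound, for a convex problem on regular graphs. Measure the disagreement by its $\ell_s$ average over the edges, $1\le s\le\infty$, and put
$$K=\min\{s,\ \delta^{-1}\log\Delta\}.$$
For $\Delta\ge3$, $\delta\le1/200$, $\gamma\le 1/10$ and $0<\varepsilon\le1/10$, we show the following.

- Every algorithm needs $\Omega\big(K/(\delta\log(1+K))\big)$ rounds (Theorem 4).
- An explicit algorithm needs $O(K/\delta)$ rounds, up to factors polylogarithmic in the support size and $1/\varepsilon$, and sends one histogram per message (Theorem 5).
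- For $s=\infty$, fixed support size and fixed $\varepsilon$, an algorithm with long messages matches the lower bound up to a constant (Theorem 6).

Thus, for fixed support size, $\varepsilon$ and $\Delta$, the best disagreement after $N$ rounds is $\Theta(1/N)$ in mean square and $\Theta(1/\sqrt{N\log N})$ on the worst edge.

Section II defines the problem. Section III constructs the hard networks, proves the lower bound and gives the two algorithms. Section IV examines the method of [1] on a cycle, and Section V lists what remains open.

**Notation:** $S_1(n)$ is the probability simplex in $\mathbb R^n$, $n\ge2$, and $\mathbf 1$ is the all-ones vector. For a nonnegative vector or matrix, $E(X)=-\sum X\log X$ is its entropy. $\mathrm{KL}$ is the Kullback–Leibler divergence and $\operatorname{dist}$ is graph distance. Logarithms are natural unless a base is shown.

## II. Problem Statement

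### A. Regularized Transport and Barycenters

Fix a cost matrix $M\in[0,1]^{n\times n}$ and $\gamma\in[0,1]$. For $p,q\in S_1(n)$ let
$$\mathcal W_\gamma(p,q)=\min\{\phi(X): X\ge0,\ X\mathbf 1=p,\ X^T\mathbf 1=q\},\qquad \phi(X)=\langle M,X\rangle-\gamma E(X).$$
Agent $i\in\{1,\dots,m\}$ holds $q_i\in S_1(n)$. Write $f_i=\mathcal W_\gamma(\cdot,q_i)$, which is convex. A barycenter $p^*$ minimizes $\frac1m\sum_if_i$, and OPT denotes the minimum.

A plan with second marginal $q_i$ has entropy between $E(q_i)$ and $E(q_i)+\log n$. Hence $\phi$ varies over such plans, and $f_i$ varies over $S_1(n)$, by at most
$$\omega=1+\gamma\log n .$$

### B. Agreement Between Neighbors

The agents are the nodes of a connected simple graph with $m\ge2$ nodes and edge set $\mathcal E$. For outputs $\mathtt p=(p_1,\dots,p_m)\in S_1(n)^m$ define
$$\operatorname{err}(\mathtt p)=\frac1m\sum_if_i(p_i)-\mathrm{OPT},\qquad 
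\operatorname{dis}_s(\mathtt p)=\Big(\frac1{|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}\|p_i-p_j\|_1^s\Big)^{1/s},$$
with a maximum over edges when $s=\infty$. Both functions are convex. The error may be negative, and distant agents may have very different outputs.

The consensus measure of [1] is $\|\sqrt W\mathtt p\|_2^2=\sum_{\mathcal E}\|p_i-p_j\|_2^2$, where $W$ is the Laplacian tensored with $I_n$. It is at most $|\mathcal E|\operatorname{dis}_2^2$, and equals half of that when $n=2$.

Communication proceeds in synchronous rounds. The agents carry the labels $1,\dots,m$ in an arbitrary order. They know $m$, $|\mathcal E|$, $\Delta$, $M$ and the numerical parameters, but not the graph. Messages, local computation and shared randomness are unrestricted. The lower bounds use only one property of this model: after $N$ rounds, the output of an agent is determined by the random bits and by its ball of radius $N+1$, including labels and inputs.

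An algorithm is **$(\varepsilon,\delta,s)$-accurate** on a class of graphs if $\mathbb E\operatorname{err}\le\varepsilon$ and $\mathbb E\operatorname{dis}_s\le\delta$ for every graph in the class and all labelings, costs and inputs. For given $n,\gamma,\varepsilon$, let $N_s(\delta,\Delta)$ be the least number of rounds of an algorithm that is accurate on all graphs of maximum degree at most $\Delta$.

For lower bounds we may replace each output by its expectation over the random bits and a uniformly random labeling. By convexity, this preserves accuracy. We therefore assume in Sections III-A to III-C that the algorithm is deterministic and that, for given $m$ and $|\mathcal E|$, each output depends only on the isomorphism type of the rooted ball with its inputs.

## III. Lower Bounds, Algorithms and Results

### A. Two-Type Instances

Split the support into groups $0$ and $1$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let the cost be $0$ within a group and $1$ between groups. For $n=2$ this is the squared Euclidean cost on $\{0,1\}$.

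An agent of *type* $\sigma_i\in\{0,1\}$ holds a fixed point mass in group $\sigma_i$. Let $x_i$ be the mass that $p_i$ puts on group $1$. Then
$$f_i(p_i)=|x_i-\sigma_i|-\gamma E(p_i),\qquad \|p_i-p_j\|_1\ge2|x_i-x_j|.$$
Suppose that at least $99\%$ of the agents have the same type. The uniform distribution on their group gives $\mathrm{OPT}\le0.01-\gamma\log\lfloor n/2\rfloor$. Since $E(p_i)\le\log n$, the conditions $\gamma\le1/10$ and $\operatorname{err}\le1/10$ imply
$$\frac1m\sum_i|x_i-\sigma_i|\le0.01+0.1+0.1\log3\le0.22. \tag{1}$$

**Theorem 1.** *Let $\gamma,\varepsilon\le1/10$. If an $N$-round algorithm is $(\varepsilon,\delta,s)$-accurate on the cycle with $m=4N+6$ nodes, then $\delta\ge1/(2N+3)$.*

*Proof.* If all agents have type $\sigma$, their outputs coincide, and (1) gives $|x_i-\sigma|\le1/4$. Now give types $0$ and $1$ to two arcs of $2N+3$ nodes. The midpoint of each arc sees the same ball as in a constant instance. So $x$ changes by at least $1/2$ along each of the two paths between the midpoints. Hence $\operatorname{dis}_s\ge\operatorname{dis}_1\ge2/m$. ∎

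### B. Graphs That Hide Their Majority

The next result is a variant of the cluster construction of [9], [10]. The idea is theirs, and we include a short proof of the version we need.

**Theorem 2 (after [9], [10]).** *Let $k\ge1$ and $\beta=100(k+1)$. There is a finite connected bipartite graph $\mathcal B$ of maximum degree at most $2\beta^{k+1}$, with vertex classes $C_\emptyset$ and $C_0$ on opposite sides, such that:*

1. *$C_\emptyset$ contains at least $99\%$ of the vertices.*
2. *Each vertex of $C_\emptyset$ has one neighbor in $C_0$, and each vertex of $C_0$ has $\beta$ neighbors in $C_\emptyset$.*
3. *The balls of radius $k$ around the vertices of $C_\emptyset\cup C_0$ are isomorphic rooted trees.*

*Proof.* A *word* is a sequence of at most $k+1$ letters from $\{0,\dots,k\}$ in which no letter $a$ is immediately followed by $a+1$. For each word $u$ take a class $C_u$ of $\beta^{2k+1-|u|}$ vertices. Whenever $uj$ is a word, join $C_u$ to $C_{uj}$ by disjoint complete bipartite graphs, with degree $\beta^j$ on the side of $C_u$ and degree $\beta^{j+1}$ on the side of $C_{uj}$.

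Every finite graph has finite covers of arbitrarily large girth (see [10, Section 4]). Let $\mathcal B$ be a component of a cover of girth greater than $2k+1$. Covers preserve the degrees between classes, so counting edges still gives $|C_u|=\beta^{-|u|}|C_\emptyset|$. There are at most $(k+1)^r$ words of length $r$. Hence $|V(\mathcal B)|\le|C_\emptyset|\sum_{r\ge0}100^{-r}$, which proves property 1. Property 2 holds by construction.

For $|u|\le k$ and $0\le j\le k+1$, define $u*j$ as follows. If $u$ ends in $j-1$, delete that letter. Otherwise append $j$ if $j\le k$, and leave $u*j$ undefined if $j=k+1$. The neighbors of a vertex in $C_u$ consist of $\beta^j$ vertices in each defined class $C_{u*j}$.

Let $T_0(v)$ be constant, and let $T_r(v)$ be the multiset of the values $T_{r-1}$ at the neighbors of $v$. Let $[u]_t$ be the suffix of $u$ that starts at its first letter $\ge t$. This suffix is empty if there is no such letter.

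*Claim.* Let $0\le r\le k$ and $t=k+1-r$. If $|u|,|u'|\le t$ and $[u]_t=[u']_t$, then $T_r$ is constant on $C_u\cup C_{u'}$.

The case $r=0$ is trivial. For the inductive step, it suffices to show that $u*j$ and $u'*j$ are defined for the same $j$ and satisfy $[u*j]_{t+1}=[u'*j]_{t+1}$.

- If the common suffix is nonempty, the words have the same last letter and undergo the same operation. Their suffixes at level $t$, and hence at level $t+1$, remain equal.
- If it is empty, all letters are less than $t\le k$, so the defined values of $j$ are $0,\dots,k$. For $j\le t$, both new suffixes at level $t+1$ are empty. For $j>t$, both consist of the single letter $j$.

This proves the claim. Taking $r=k$, $u=\emptyset$ and $u'=0$ shows that $T_k$ is constant on $C_\emptyset\cup C_0$.

Finally, build an isomorphism of two balls outward, keeping $T_{k-t}$ equal on matched vertices of depth $t$. For $t<k$, two matched vertices have the same multiset of neighboring values $T_{k-t-1}$. Their parents, if any, have equal values too, because $T_r$ determines $T_{r-1}$. So their children can be matched. ∎

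### C. The Main Lower Bound

The graph $\mathcal B$ has huge degrees and delays an algorithm by only $k$ rounds. We now use the agreement constraint to remove the large degrees. If neighbors agree within $\delta$, then a tree of depth much less than $1/\delta$ carries nearly one value. It acts as a single vertex whose degree is exponential in $1/\delta$. This permits $k$ to be almost $1/\delta$, while each edge of $\mathcal B$ is also stretched to length about $1/\delta$.

**Theorem 3.** *Let $\gamma,\varepsilon\le1/10$. Let $d\ge3$, $k\ge2$ and $\ell\ge h\ge1$ be integers with $(d-1)^h\ge2\beta^{k+1}$, where $\beta=100(k+1)$. If an algorithm with $N\le3k\ell$ rounds is $(\varepsilon,\delta,s)$-accurate on all $d$-regular graphs, then*
$$\delta\ge\frac{d^{-5h/s}}{40\ell}.$$

*Proof.* **The gadget.** Take a complete rooted tree of depth $h$ whose internal nodes have degree $d$. Partition its $d(d-1)^{h-1}$ leaves into groups of $d$, and make each group a clique. The resulting graph is $d$-regular and has $d(d-1)^h/2$ clique edges.

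A *bead* is the complete graph on $d+1$ nodes with one edge removed. The ends of the missing edge are its terminals. Replace each clique edge by a string of $2\ell$ beads, linked to each other and to the two leaves by edges at the terminals. Call the middle link of the string a *port*, and fix an order of its two ends.

This gives a $d$-regular graph $H$ with the following properties.

- It has at least $2\beta^{k+1}$ ports.
- It has at most $3d^h+\ell d^{h+2}$ nodes, and hence at most $\ell d^{h+3}$ edges.
- Every node is within distance $h+3\ell\le4\ell$ of the root, along a path that avoids the ports.
- Ends of different ports are at distance at least $6\ell$.

**The network.** Take a copy $H_v$ for each vertex $v$ of $\mathcal B$. Independently for each $v$, assign the edges at $v$ to distinct ports of $H_v$, uniformly at random. If the edge $vw$ receives the ports $(a,b)$ and $(a',b')$, replace these ports by the edges $\{a,a'\}$ and $\{b,b'\}$. The resulting network is connected and $d$-regular. Its size is not random.

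Consider two instances, indexed by $\sigma\in\{0,1\}$. In instance $\sigma$, the nodes of $H_v$ have type $\sigma$ if $v$ is on the side of $C_\emptyset$, and type $1-\sigma$ otherwise. Let $\bar x^\sigma_v$ be the average of the outputs $x_i$ over $H_v$. By (1) and property 1, for every port assignment,
$$\operatorname*{avg}_{v\in C_\emptyset}\bar x^0_v\le\tfrac14,\qquad \operatorname*{avg}_{v\in C_\emptyset}\bar x^1_v\ge\tfrac34. \tag{2}$$

**Indistinguishability.** A path from $H_v$ to a copy at distance $k$ in $\mathcal B$ uses at least $k$ distinct edges of $\mathcal B$. It therefore travels between different ports of a copy at least $k-1$ times. Its length is at least $6\ell(k-1)+k>N+1$.

Consequently, the outputs on $H_v$ depend only on the copies within distance $k-1$ of $v$. The joint law of these copies and their links is determined by the ball of radius $k$ around $v$ in $\mathcal B$. Their types are determined by the type of $H_v$ and the parity of the distance.

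By property 3, the law of the outputs on $H_v$, for $v\in C_\emptyset\cup C_0$, thus depends only on the type of $H_v$. A copy in $C_0$ has type $0$ in instance $1$, as does a copy in $C_\emptyset$ in instance $0$. So (2) gives
$$\mathbb E\bar x^1_v\ge\tfrac34\quad(v\in C_\emptyset),\qquad \mathbb E\bar x^1_w\le\tfrac14\quad(w\in C_0). \tag{3}$$

**Disagreement.** Work in instance $1$. Let $\Theta_v$ be the oscillation of $x$ on the set formed by $H_v$ and the nodes adjacent to it. For adjacent $v,w$ these sets intersect, so $\bar x^1_v-\bar x^1_w\le\Theta_v+\Theta_w$.

Average this over the edges between $C_\emptyset$ and $C_0$. By (3) and property 2, there are a port assignment and a class $C\in\{C_\emptyset,C_0\}$ with $\operatorname{avg}_{v\in C}\Theta_v\ge1/4$. Moreover, $|C|\ge|V(\mathcal B)|/(2\beta)$.

Two nodes that attain $\Theta_v$ are joined by a path of at most $8\ell+2\le10\ell$ edges, each touching $H_v$. This proves the theorem for $s=\infty$. For finite $s$, Hölder's inequality gives
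$$\sum_{\{i,j\}\text{ touching }H_v}|x_i-x_j|^s\ge10\ell\Big(\frac{\Theta_v}{10\ell}\Big)^s.$$
An edge touches at most two copies, and $|\mathcal E|\le|V(\mathcal B)|\ell d^{h+3}$. Summing over $C$ and applying Jensen's inequality yields
$$\operatorname{dis}_s^s\ge\frac{10\ell|C|}{2|\mathcal E|}(40\ell)^{-s}\ge\frac{(40\ell)^{-s}}{\beta d^{h+3}}\ge d^{-5h}(40\ell)^{-s},$$
where the last step uses $\beta\le d^h$. ∎

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $n\ge2$, $\gamma,\varepsilon\le1/10$, $\Delta\ge3$, $0<\delta\le1/200$ and $1\le s\le\infty$,*
$$N_s(\delta,\Delta)\ge\frac{cK}{\delta\log(1+K)},\qquad K=\min\Big\{s,\frac{\log\Delta}\delta\Big\}.$$
*The bound holds even for algorithms that need only be accurate on regular graphs.*

*Proof.* Let $K_0\ge5$ be a large absolute constant. For $K<K_0$ the bound follows from Theorem 1. Otherwise put
$$\ell=\Big\lfloor\frac1{200\delta}\Big\rfloor,\qquad d=\min\{\Delta,\lfloor e^{s/4}\rfloor\},\qquad h=\min\Big\{\ell,\Big\lfloor\frac{s}{4\log d}\Big\rfloor\Big\},$$
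so that $d=\Delta$ and $h=\ell$ when $s=\infty$. Then $d\ge3$, $h\ge1$ and $h\log d\le s/4$.

If $d<\Delta$, then $\log d\ge s/8$. If $d=\Delta$, then $h\log d\ge\min\{\ell\log\Delta,s/8\}$. In both cases
$$h\log(d-1)\ge\tfrac12h\log d\ge K/800 .$$
Let $k$ be the largest integer with $\log2+(k+1)\log(100(k+1))\le K/800$. For large $K_0$ we have $k\ge2$ and $k=\Omega(K/\log(1+K))$.

If $3k\ell$ rounds sufficed, Theorem 3 would give $\delta\ge5e^{-5/4}\delta>\delta$. Hence more than $3k\ell\ge3k/(400\delta)$ rounds are needed. ∎

### D. An Algorithm with One Histogram per Message

Algorithm 1 is a primal-dual method with extrapolation, in the spirit of [17]. Its dual variables are scaled by the current masses. This idea comes from area convexity [18] and was applied to barycenters in [19]. Edge-dependent adaptive penalties appear in [20]. Here an edge doubles its penalty only when its accumulated disagreement is large enough to pay for the increase in the analysis.

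For $0<\varepsilon\le1$ set
$$\nu=\frac\varepsilon{2\omega},\qquad Q=4+38\log\frac n\nu,\qquad c_0=\frac{\varepsilon Nm}{2Q|\mathcal E|}.$$
Let $\mathcal X_i$ be the set of plans whose $b$-th column is $[q_i]_b\pi_b$, where $\pi_b\in S_1(n)$ has all entries at least $\nu/n$. Any two plans in $\mathcal X_i$ have KL divergence at most $\log(n/\nu)$.

**Algorithm 1** (agent $i$, with $j$ ranging over its neighbors).

Set $X_i^0=\mathbf 1q_i^T/n$, $p_i^0=\mathbf 1/n$, $c_{ij}=c_0$, $S_{ij}=0$ and $v_{ij}=\mathbf 1$. For $t=1,\dots,N$:

1. In each coordinate, let $(u_{ij},v'_{ij})$ be the unit vector of $\mathbb R^2$ in the direction of $(S_{ij}+p_i^{t-1}-p_j^{t-1},\ p_i^{t-1}+p_j^{t-1})$.
2. Set $g^t_{ij}=u_{ij}-v'_{ij}+v_{ij}$, $\ g_i=\sum_jc_{ij}g^t_{ij}$ and $\mu_i=19\sum_jc_{ij}$.
3. Compute $X_i^t=\arg\min_{X\in\mathcal X_i}\{\phi(X)+\langle g_i,X\mathbf 1\rangle+\mu_i\mathrm{KL}(X\|X_i^{t-1})\}$.
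4. Send $p_i^t=X_i^t\mathbf 1$ to the neighbors.
5. Add $p_i^t-p_j^t$ to $S_{ij}$, and set $v_{ij}=v'_{ij}$.
6. If $\|S_{ij}\|_1\ge4Q$, double $c_{ij}$ and reset $S_{ij}=0$, $v_{ij}=\mathbf 1$.

Output $p_i=\frac1N\sum_{t=1}^Np_i^t$.

Step 3 has the explicit solution
$$\pi_b^t=\max\Big\{\frac\nu n,\ \lambda_b\exp\frac{\mu_i\log\pi_b^{t-1}-M_{\cdot b}-g_i}{\mu_i+\gamma}\Big\},$$
where operations are coordinatewise and the normalizer $\lambda_b$ is found by sorting. The two ends of an edge always hold equal values of $c$ and $v$, and opposite values of $S$ and $u$.

The doublings of an edge divide the iterations into *epochs*. Write $J_i^t=\mathrm{KL}(X_i^t\|X_i^{t-1})$.

**Lemma 1.** *For each epoch $I$ of an edge $\{i,j\}$ and each $z\in S_1(n)$,*
$$\sum_{t\in I}\Big[\langle g^t_{ij},p_i^t-z\rangle+\langle g^t_{ji},p_j^t-z\rangle+19(J_i^t+J_j^t)\Big]\ge\Big\|\sum_{t\in I}(p_i^t-p_j^t)\Big\|_1-4 .$$

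*Proof.* Number the iterations of the epoch $1,\dots,T$ and fix one coordinate. Write $a_t,b_t,z$ for that coordinate of $p_i^t,p_j^t,z$. A dot denotes a backward difference, as in $\dot a_t=a_t-a_{t-1}$. Put
$$w_t=a_t+b_t,\qquad S_t=\sum_{r=1}^t(a_r-b_r),\qquad Z_t=(S_t,w_t),\qquad \hat Z_t=(S_{t-1}+a_{t-1}-b_{t-1},\,w_{t-1}).$$
Let $e_t=(u_t,v_t)=\hat Z_t/|\hat Z_t|$ and $e_0=(0,1)$. Define
$$A_t=|Z_t|-\langle e_t,Z_t\rangle,\qquad D_t=|Z_{t-1}|-\langle e_t,Z_{t-1}\rangle,\qquad \Psi_t=|Z_t|-v_tw_t+2zv_t .$$
The contribution of this coordinate to the two inner products is
$$P_t=u_t(a_t-b_t)-\dot v_tw_t+2z\dot v_t=\dot\Psi_t-A_t+D_t-\dot v_t\dot w_t. \tag{4}$$
The second equality follows by expanding $\langle e_t,Z_t-Z_{t-1}\rangle$.

Put $\alpha=\sqrt{a_t}-\sqrt{a_{t-1}}$, $\alpha'=\sqrt{b_t}-\sqrt{b_{t-1}}$ and $\eta_t=\alpha^2+\alpha'^2$. We bound the two error terms in (4).

First, $Z_t-\hat Z_t=(\dot a_t-\dot b_t,\dot a_t+\dot b_t)$, where $\dot a_t=2\sqrt{a_{t-1}}\,\alpha+\alpha^2$ and similarly for $\dot b_t$. So $Z_t-\hat Z_t=\xi+\xi'$ with $|\xi|^2\le8w_{t-1}\eta_t$ and $|\xi'|\le\sqrt2\,\eta_t$. The function $Z\mapsto|Z|-\langle e_t,Z\rangle$ is $2$-Lipschitz. At $\hat Z_t+\xi$ it is at most $|\xi|^2/(2|\hat Z_t|)$. Since $|\hat Z_t|\ge w_{t-1}$,
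$$A_t\le(4+2\sqrt2)\eta_t\le7\eta_t. \tag{5}$$

Second, $r=\sqrt{w_t}-\sqrt{w_{t-1}}$ satisfies $r^2\le\eta_t$, and $|\dot v_t|\le1$. Hence
$$\dot v_t\dot w_t=2r\sqrt{w_{t-1}}\,\dot v_t+r^2\dot v_t\le\tfrac14w_{t-1}\dot v_t^2+5\eta_t .$$
With $\zeta=Z_{t-1}/|Z_{t-1}|$, we also have
$$w_{t-1}\dot v_t^2\le2|Z_{t-1}|\big(|e_t-\zeta|^2+|e_{t-1}-\zeta|^2\big)=4(D_t+A_{t-1}).$$
Thus (4) gives $P_t\ge\dot\Psi_t-A_t-A_{t-1}-5\eta_t$. Using (5) and $A_0=0$,
$$\sum_t(P_t+19\eta_t)\ge\Psi_T-\Psi_0\ge|S_T|-w_T-2z .$$
Now sum over coordinates. The inequality $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')$ and data processing show that the $\eta_t$ sum to at most $J_i^t+J_j^t$. ∎

**Theorem 5.** *Let $\gamma\in[0,1]$, $0<\varepsilon\le1$ and $L=\log(2n/\varepsilon)$. On every connected graph, the output of Algorithm 1 satisfies*
$$\operatorname{err}(\mathtt p)\le\varepsilon,\qquad \frac1{|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}2^{N\|p_i-p_j\|_1/(5Q)}\le\frac{5\omega}\varepsilon . \tag{6}$$
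*For $0<\delta\le1$ and $\Delta\ge3$, it follows that $N_s(\delta,\Delta)=O(L(K+L)/\delta)$, using messages of at most $n$ real numbers.*

*Proof.* Let $X_i^*$ be an optimal plan for $(p^*,q_i)$, and put $X_i^\circ=(1-\nu)X_i^*+\nu X_i^0\in\mathcal X_i$. These plans have a common first marginal $z$, and $\frac1m\sum_i\phi(X_i^\circ)\le\mathrm{OPT}+\varepsilon/2$.

The three-point inequality for Step 3 reads
$$\phi(X_i^t)-\phi(X_i^\circ)+\langle g_i,p_i^t-z\rangle+\mu_i\big[J_i^t+\mathrm{KL}(X_i^\circ\|X_i^t)-\mathrm{KL}(X_i^\circ\|X_i^{t-1})\big]\le0 .$$
Sum over $i$ and $t$, and group the terms containing $g_i$ and $\mu_i$ by edge and epoch. Within an epoch the penalty $c$ is constant, so the last two divergences telescope. By Lemma 1, the epoch contributes at least $c(\|S\|_1-Q)$, where $S$ is its accumulated disagreement.

An epoch that ends with a doubling therefore contributes at least $3Qc$. The final, possibly empty, epoch contributes at least $-Qc$. An edge $e$ with $r_e$ doublings thus contributes at least $c_0Q(2^{r_e+1}-3)$. Dividing by $Nm$ gives
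$$\Gamma+\frac\varepsilon2\operatorname*{avg}_{e\in\mathcal E}(2^{r_e+1}-3)\le0,\qquad \Gamma=\frac1{Nm}\sum_{t,i}[\phi(X_i^t)-\phi(X_i^\circ)].$$
Since $2^{r_e+1}-3\ge-1$, we have $\Gamma\le\varepsilon/2$. By convexity, $\operatorname{err}\le\varepsilon$. Since $\Gamma\ge-\omega$, we also have $\operatorname{avg}_e2^{r_e+1}\le5\omega/\varepsilon$. Each epoch has $\|S\|_1\le4Q+2\le5Q$, so $N\|p_i-p_j\|_1\le5Q(r_e+1)$. This proves (6).

By (6), the fraction of edges with $N\|p_i-p_j\|_1/(5Q)>\log_2(5\omega/\varepsilon)+y$ is at most $2^{-y}$. Integrating this tail gives $\operatorname{dis}_s=O(L(s+L)/N)$, which covers the case $K=s$.

To obtain agreement on every edge, run the algorithm with accuracy $\varepsilon/2$. Call a node *bad* if it differs from a neighbor by more than $\delta/2$ in $\ell_1$. In $\rho=\lceil4/\delta\rceil$ further rounds compute
$$\theta_i=\min\{1,\operatorname{dist}(i,\text{bad nodes})/\rho\},\qquad \hat p_i=\theta_ip_i+(1-\theta_i)\mathbf 1/n .$$
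Two bad neighbors now have equal outputs. Any other two neighbors differ by at most $\delta/2+2/\rho\le\delta$.

Each edge with disagreement above $\delta/2$ changes at most $2\Delta^\rho$ outputs, and each change costs at most $\omega$. By (6) and $|\mathcal E|\le m\Delta/2$, the error increases by at most
$$10\,\omega^2\varepsilon^{-1}\Delta^{\rho+1}2^{-N\delta/(10Q)}.$$
This is at most $\varepsilon/2$ for some $N=O\big(L(\delta^{-1}\log\Delta+L)/\delta\big)$. ∎

Algorithm 1 uses the average degree only to set $c_0$. Without this knowledge, edge $\{i,j\}$ can start with penalty $\varepsilon N/(Q\max\{\deg i,\deg j\})$. Since $\sum_{\mathcal E}1/\max\{\deg i,\deg j\}\le m/2$, the same proof gives (6) with $5\omega/\varepsilon$ multiplied by $d_{\max}/d_{\min}$. The degree ratio then enters the rate only through its logarithm.

### E. The Exact Rate on the Worst Edge

We now show that the logarithm in the denominator of Theorem 4 is correct for $s=\infty$. The first ingredient is a form of the covering algorithms of [15], [16]. The *load* of a vertex is the total weight of its edges.

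**Lemma 2 (after [15], [16]).** *On a graph of maximum degree at most $D$, where $D\ge3$, one can compute edge weights $z\ge0$ and a vertex cover $U$ in $O(\log D/\log(1+\log D))$ rounds, such that all loads are at most $2$ and all loads on $U$ are at least $1$.*

*Proof.* Let $\Lambda=\lceil\sqrt{\log D}\rceil+1$. Initially each edge is active and has weight $0$ and bid $1/D$. Repeat the following phase.

1. Each active edge adds its bid to its weight.
2. Vertices of load at least $1$ join $U$, and their edges become inactive.
3. An active edge multiplies its bid by $\Lambda$ if the active bids sum to at most $1/\Lambda$ at both of its ends.

The active bids at a vertex always sum to at most $1$, so loads stay at most $2$. A bid is raised at most $\log_\Lambda D$ times. Whenever a vertex prevents a raise, its load grows by more than $1/\Lambda$ in the next phase. So all edges are inactive after $\log_\Lambda D+2\Lambda+1$ phases. ∎

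The second ingredient comes from local Lipschitz filters [14]: moving values toward each other along a matching of conflicting pairs, and extending a function from the complement of a cover. We combine these operations with proximal steps.

**Theorem 6.** *For $\gamma\in[0,1]$, $0<\varepsilon,\delta\le1$ and $\Delta\ge3$,*
$$N_\infty(\delta,\Delta)\le C(n,\varepsilon)\,\frac{\log\Delta}{\delta^2\log(1+\delta^{-1}\log\Delta)} .$$
*Hence this is the exact order of $N_\infty$ for fixed $n$ and $\varepsilon$, whenever $\gamma,\varepsilon\le1/10$ and $\delta\le1/200$.*

*Proof.* A plan for $(p,q)$ becomes a plan for $(p',q)$ after moving mass $\|p-p'\|_1/2$ within columns. The function $\phi$ is uniformly continuous, uniformly in $M$ and $\gamma$. So there is $\tau=\tau(n,\varepsilon)>0$ such that $\|p-p'\|_2\le\sqrt n\,\tau$ implies $|f_i(p)-f_i(p')|\le\varepsilon/2$.

Put $\rho=\lceil n/\delta\rceil$, $\eta=\tau^2/(16\omega)$ and $T=\lceil2/(\eta\varepsilon)\rceil$. Start from $a_i=\mathbf 1/n$ and repeat the following $T$ times.

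1. Compute $y_i=\arg\min_{p\in S_1(n)}\{f_i(p)+\|p-a_i\|_2^2/(2\eta)\}$.
2. Say that $i$ and $j$ *conflict* if $\|y_i-y_j\|_\infty>\tau+\operatorname{dist}(i,j)/\rho$. Apply Lemma 2 to the graph of conflicts, obtaining $z$ and $U$.
3. Replace $a_i$ by $a_i^+=y_i+\frac14\sum_jz_{ij}(y_j-y_i)$.
4. Coordinatewise, set $\tilde y_i=\min\{1,\min_{j\notin U}(y_j+\operatorname{dist}(i,j)/\rho)\}$. Let $\hat y_i$ be its Euclidean projection onto $S_1(n)$.

Each agent outputs the average of its $T$ vectors $\hat y_i$.

*Rounds.* Conflicting agents are at distance less than $\rho$. So the conflict graph has degree at most $\Delta^\rho$, and one round on it takes at most $\rho$ rounds of the network. Step 4 also involves only distances below $\rho$. The total is $O(T\rho^2\log\Delta/\log(1+\rho\log\Delta))$.

*Agreement.* Neighbors satisfy $\|\tilde y_i-\tilde y_j\|_\infty\le1/\rho$. Projection is nonexpansive in $\ell_2$, so $\|\hat y_i-\hat y_j\|_1\le n/\rho\le\delta$.

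*Cost.* No two agents outside $U$ conflict. Thus $y_i-\tau\le\tilde y_i\le y_i$ for $i\notin U$, and consequently
$$\sum_if_i(\hat y_i)\le\sum_if_i(y_i)+m\varepsilon/2+\omega|U|. \tag{7}$$
Let $\mathtt a,\mathtt y$ be the stacked vectors, and let $\mathtt p^*$ consist of $m$ copies of $p^*$. Step 1 gives
$$2\eta\sum_i[f_i(y_i)-f_i(p^*)]\le\|\mathtt a-\mathtt p^*\|_2^2-\|\mathtt y-\mathtt p^*\|_2^2 . \tag{8}$$
The Laplacian $\mathcal L$ of the weights $z$ satisfies $0\preceq\mathcal L\preceq4I$, so $(I-\mathcal L/4)^2\preceq I-\mathcal L/4$. Also $\mathtt a^+-\mathtt p^*=(I-\mathcal L/4)(\mathtt y-\mathtt p^*)$, and the total weight is at least $|U|/2$. Therefore
$$\|\mathtt y-\mathtt p^*\|_2^2-\|\mathtt a^+-\mathtt p^*\|_2^2\ge\frac14\sum_{\{i,j\}}z_{ij}\|y_i-y_j\|_2^2\ge\frac{\tau^2|U|}8=2\eta\omega|U|. \tag{9}$$
Add (8) and (9), sum over the $T$ repetitions, and use (7). The initial squared distance is at most $2m$, so convexity gives $\operatorname{err}\le\varepsilon/2+1/(\eta T)\le\varepsilon$.

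The matching lower bound is Theorem 4. ∎

## IV. An Example: The Dual Method on a Cycle

Take $n=2$, $\gamma=1/10$ and $\varepsilon=1/20$. The objective in [1] is a sum rather than an average, so the corresponding accuracy there is $m\varepsilon$. The gradient of its conjugate is a stack of probability vectors, so $G=\sqrt m$ is a valid gradient bound.

On a cycle, Theorem 3 of [1] then asserts that $N=\lceil4/\sqrt{\gamma\varepsilon}\rceil$ rounds give
$$\operatorname{err}(\mathtt p)\le\varepsilon,\qquad \|\sqrt W\mathtt p\|_2\le m\varepsilon/R,$$
where $R$ is the least norm of a dual solution. This $N$ does not depend on $m$.

Consider the two-arc instance of Theorem 1, with $m=4N+6$. Here $\mathrm{OPT}=1/2-\gamma\log2$. By duality, every $\mathtt p'$ satisfies
$$m\operatorname{err}(\mathtt p')\ge-R\|\sqrt W\mathtt p'\|_2 .$$
Let $\mathtt p'$ interpolate linearly from $x=0$ at the midpoint of the type-$0$ arc to $x=1$ at the other midpoint. Then $\operatorname{err}(\mathtt p')\le1/4-\mathrm{OPT}\le-1/6$ and $\|\sqrt W\mathtt p'\|_2^2=8/m$. Hence
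$$R\ge m^{3/2}/17 .$$
The asserted bound would therefore give $\operatorname{dis}_2\le17\sqrt2\,\varepsilon/m<2/m$, contradicting the proof of Theorem 1. The step that fails in [1] is the estimate $R^2\le G^2/d_{\min}$. The spectral bounds of [4], [5] are not affected.

Substituting $G/\sqrt{d_{\min}}$ for $R$ in the conclusion does not repair the statement. It would promise $\operatorname{dis}_2=O(1/(\gamma N^2))$ on all cycles, which Theorem 1 excludes for every algorithm.

## V. Discussion and Conclusions

Guarantees for barycenters that depend only on the degrees do exist. For fixed $n$, fixed $\Delta\ge3$, fixed $0<\varepsilon\le1/10$ and $\gamma\le1/10$, the optimal disagreement is $\Theta(1/N)$ for each fixed finite $s$. On the worst edge it is $\Theta(1/\sqrt{N\log N})$. Momentum, second-order information and longer messages cannot improve these rates.

The hard networks for the worst edge are very large, and this is unavoidable. Indeed, (6) implies $\operatorname{dis}_\infty=O(L(L+\log m)/N)$ on every graph with $m$ nodes. The lower bound also uses the assumption that the agents do not know the topology.

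Three questions remain open. For $s$ growing but much smaller than $\delta^{-1}\log\Delta$, our bounds differ by a factor of at most order $\log s$. With short messages, we attain the worst-edge rate only up to a logarithm. Finally, we have not determined the optimal dependence on $n$ and $\varepsilon$.
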